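# A SHARP FOUR-POINT CONDITION FOR SUBMODULARITY OF WASSERSTEIN BARYCENTER RANK FUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank fusion can be posed as selecting the support of an entropic Wasserstein barycenter of the base rankers. The resulting set function is known to be submodular for unregularized transport on the real line. For general costs, the known bound on its submodularity ratio decays exponentially with the diameter of the corpus. We determine how far exact submodularity extends. Let λ > 0 be the transport regularizer and ρ the ground metric. We prove that the set function is submodular whenever exp(ρ/2λ) satisfies Ptolemy's inequality, a condition known in geometric group theory as strong hyperbolicity. This holds for any number of rankers, any outer regularizer τ ≥ 0 and any diameter. We then construct two-ranker counterexamples, on corpora that may repeat embeddings. In hyperbolic space of curvature −1/R², submodularity holds for all corpora and rankers if and only if λ ≥ R, whatever the value of τ. In an arbitrary metric space with τ = 0, the regularization that our condition requires is optimal within a factor of 3.

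## 1 INTRODUCTION

Retrieval systems often merge the outputs of several rankers. WBFusion (Anonymous, 2026) represents each ranker as a distribution over the corpus and retrieves the k items that support the best doubly regularized Wasserstein barycenter. This restricted-support Wasserstein barycenter (RSWB) problem induces a set function F, which is maximized greedily. The analysis of greedy selection rests on diminishing returns for F. So does the lazy greedy step in the WBFusion pipeline, which treats old marginal gains as upper bounds on new ones (Minoux, 1978).

**Limitations of prior work and the challenge.** Anonymous (2026) prove that F is submodular for scalar embeddings when both regularizers λ and τ vanish (their Lemma 4). They give a three-ranker counterexample on the ℓ₁ square for small regularizers (their Proposition 19 and Corollary 21). In general, they bound the submodularity ratio below by exp(−2δ/(λ+τ)), where δ is the diameter in the metric case (their Theorem 5). These results leave open which geometries make F submodular. They do not settle even the real line when λ > 0.

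The difficulty lies in the sum over rankers. Under transport to a single distribution, items are gross substitutes: making one item cheaper draws mass away from every other. This property is not preserved under addition. On a tree with λ = 0, one can bypass the problem because the transport cost is a sum over edges. Entropic regularization destroys that decomposition.

### 1.1 OUR CONTRIBUTIONS

Let ℓ(X) be the infimum of those λ for which exp(ρ/2λ) satisfies Ptolemy's inequality on the embedding space (X, ρ).

**Exact submodularity at any diameter.** If λ ≥ ℓ(X), then F is submodular for all rankers and all τ ≥ 0 (Theorem 4 and Corollary 5). This covers lines and trees at every regularization, and CAT(−1/R²) spaces for λ ≥ R. With high probability, it also covers Gaussian embeddings at a value of λ that is independent of the dimension.

**Matching counterexamples.** For every τ, the condition is also necessary in hyperbolic space, and in any metric space with a ray attached at each point (Theorem 6). Two rankers suffice. Here and below, corpora may repeat embeddings.

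**A lower bound for every metric space.** Submodularity fails for some corpus in X whenever λ > 0 and ℓ(X) > λ(3 + log₂(1+τ/λ)) (Theorem 7). For λ = τ = 0, the result on the line extends to tree metrics and to no other metric (Proposition 8).

## 2 PRELIMINARIES

**Notations.** A corpus in a metric space (X, ρ) is a set D of N items with embeddings in X, not necessarily distinct. We write ρ(s,t) for the distance between the embeddings of s and t. The query is fixed and suppressed. Let Δ_S be the set of distributions supported in S ⊆ D. The rankers are arbitrary distributions μ₁,…,μ_B ∈ Δ_D, with positive weights β_r summing to one. We write S+i for S ∪ {i} and e_i for a coordinate vector.

**Definition 1 (RSWB set function; Anonymous, 2026).** For λ, τ ≥ 0, let

$$\mathcal W(\nu,\mu)=\min_{\pi\ge0,\ \pi\mathbf 1=\nu,\ \pi^\top\mathbf 1=\mu}\ \sum_{s,x}\pi_{sx}\big(\rho(s,x)+\lambda(\ln\pi_{sx}-1)\big),$$

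$$W(\nu)=\sum_{r=1}^B\beta_r\mathcal W(\nu,\mu_r)-\tau\,\mathrm{Ent}(\nu),\qquad F(S)=-\min_{\nu\in\Delta_S}W(\nu)\quad(S\neq\emptyset),$$

where Ent is Shannon entropy. For λ > 0 the minimizer ν\*(S) is unique, and its entries are the fused relevance scores.

**Definition 2 (Submodular space).** F is *submodular* if F(S+i) + F(S+j) ≥ F(S) + F(S+i+j) for all nonempty S and distinct i, j ∉ S. The space X is *(λ,τ)-submodular* if F is submodular for every corpus in X and every choice of rankers and weights.

**Definition 3 (Strong hyperbolicity; Nica & Špakula, 2016).** The *gaps* g₁, g₂ of a quadruple (i,j,y,z) are given by

$$2g_1=\rho(i,j)+\rho(y,z)-\rho(i,y)-\rho(j,z),\qquad 2g_2=\rho(i,j)+\rho(y,z)-\rho(i,z)-\rho(j,y).$$

The space X is *strongly hyperbolic at scale* λ > 0 if every quadruple satisfies

$$e^{-g_1/\lambda}+e^{-g_2/\lambda}\ge1.\tag{1}$$

We let ℓ(X) ∈ [0,∞] be the infimum of these scales.

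Inequality (1) is Ptolemy's inequality for exp(ρ/2λ); Nica and Špakula use the parameter 1/λ. It can fail only if both gaps are positive, which forces the four points to be distinct. Hence it holds throughout X exactly when λ ≥ ℓ(X). Moreover, ℓ(X) = 0 exactly when no quadruple has two positive gaps. This is the four-point condition that characterizes *tree metrics* (Buneman, 1974).

## 3 PROPOSED APPROACH

**Our goal.** Given X, we ask for which regularizers it is (λ,τ)-submodular.

**Overview.** The argument has three steps, with complete proofs in Appendix C.

(1) We reduce submodularity to the signs of the off-diagonal entries of the inverse Hessian of W.

(2) We prove a weighted energy inequality for one ranker. Its weights depend only on the geometry, so it can be summed over rankers. Under (1), it prevents any off-diagonal entry from changing sign.

(3) For the converse results, we build two rankers on a quadruple violating (1) that together produce an entry of the wrong sign.

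### 3.1 Submodularity under strong hyperbolicity

**Theorem 4 (Exact submodularity).** Let λ > 0 and τ ≥ 0, and suppose λ ≥ ℓ(X). For every corpus in X and all rankers and weights, the following hold.

(1) F is submodular.

(2) Adding an item never raises another item's fused score: ν\*(S+i)[j] ≤ ν\*(S)[j] for j ∈ S.

(3) For 2 ≤ k ≤ N, the greedy supports S₁,…,S_k and the optimum $F_k^*=\max_{|S|=k}F(S)$ satisfy

$$F_k^*-F(S_k)\le(1-1/k)^{k-1}\big(F_k^*-F(S_1)\big).$$

Thus, for these corpora, the ratio exp(−2δ/(λ+τ)) in the greedy guarantee of Anonymous (2026) can be replaced by 1.

**Corollary 5 (Examples).** For every τ ≥ 0 and all rankers, F is submodular in each of the following cases.

(1) X is a tree metric, for example the real line, and λ ≥ 0.

(2) X is CAT(−1/R²) and λ ≥ R.

(3) The N embeddings are independent samples from 𝒩(m, σ²I_d), the cost is Euclidean distance, and $\lambda\ge6\sigma\sqrt{\ln(N^2/\delta_0)}$. This case holds with probability at least 1 − δ₀, simultaneously for all rankers.

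In case (3), the earlier bound (Anonymous, 2026, Proposition 22) tends to zero as d grows with the other parameters fixed.

### 3.2 Sharpness of the condition

Let X⁺ = X × [0,∞) be the space obtained by attaching a ray at every point of X. The distance from (x,t) to (x′,t′) is t + ρ(x,x′) + t′ if x ≠ x′, and |t − t′| otherwise.

**Theorem 6 (Exact thresholds).** Let λ > 0 and τ ≥ 0.

(1) Real hyperbolic space of dimension at least 2 and curvature −1/R² is (λ,τ)-submodular if and only if λ ≥ R.

(2) For every metric space X, the space X⁺ is (λ,τ)-submodular if and only if λ ≥ ℓ(X).

(3) For every R > λ, some four-point subset X of Euclidean ℝ³ has ℓ(X) = R and is not (λ,τ)-submodular.

Each failure occurs with two rankers.

The earlier bound depends on the regularizers only through λ+τ. Theorem 6 shows that they play different roles: in hyperbolic space, no value of τ compensates for λ < R.

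### 3.3 A lower bound for every metric space

**Theorem 7 (Near-optimality in every space).** Let λ > 0 and τ ≥ 0. If

$$\ell(X)>\lambda\big(3+\log_2(1+\tau/\lambda)\big),$$

then X is not (λ,τ)-submodular, already for two rankers.

For τ = 0, every metric space is therefore submodular when λ ≥ ℓ(X), and is not when 0 < λ < ℓ(X)/3. Large squares show that ℓ(ℝ^d) = ∞ for d ≥ 2, so no fixed λ > 0 and τ work for all Euclidean corpora.

**Proposition 8 (Unregularized case).** A metric space is (0,0)-submodular if and only if it is a tree metric. Every other metric space contains a four-item corpus with five rankers for which, at λ = τ = 0,

$$F(S)=F(S+i)=F(S+j)<F(S+i+j),\qquad |S|=2.$$

In particular, the submodularity ratio of this instance is zero.

## 4 CONCLUSION

Diminishing returns for barycentric rank fusion are governed by a four-point invariant of the embedding space. A transport regularizer of size ℓ(X) guarantees submodularity at any diameter and for any number of rankers. This amount is exactly optimal in hyperbolic space. When τ = 0, it is optimal within a factor of 3 in every metric space.

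# APPENDIX

## A LIMITATIONS AND FUTURE DIRECTIONS

The counterexamples in Theorems 6 and 7 show that the submodularity ratio drops below 1, but they do not show that it is small. They may also need large supports with many repeated embeddings, although ten items suffice in X⁺ (Remark 15). A particular corpus, with particular rankers and a small budget, may therefore be submodular below our thresholds.

We do not impose the z-score normalization used in the WBFusion implementation. By continuity, all our counterexamples persist for strictly positive rankers, which are softmaxes of suitable scores. The best constant in place of 3 in Theorem 7 remains open.

## B RELATED WORKS

**Optimal transport and subset selection.** Doubly regularized barycenters were studied by Chizat (2025). Submodularity is known for several selection problems with a single target distribution (Gurumoorthy et al., 2021; Kawano et al., 2021; Chanda et al., 2026). Clustering methods approximate the cost of sparse barycenters (Yang & Ding, 2024; Cheng et al., 2026), which is a different question from diminishing returns.

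**Gross substitutes.** The substitutes property of a single entropic transport problem is standard; see Fahli & Galichon (2026). Known classes of sums that preserve substitutability rely on a common tree, as with laminar convex functions (Murota, 2003) and tree-concordant sums (Balkanski & Paes Leme, 2018). The case λ = 0 of Corollary 5(1) can also be derived from laminar convexity. Proposition 11 below gives a class that is closed under sums and needs no underlying tree.

**Strong hyperbolicity.** We use Theorem 5.1 of Nica & Špakula (2016): every CAT(−1) space satisfies (1) with λ = 1. They also use points tending to the boundary to find the optimal hyperbolicity constant of the hyperbolic plane. Our use of an exponential weight in Lemma 10 follows the idea behind Agmon's (1982) estimates.

## C PROOFS OF ALL TECHNICAL RESULTS

Unless stated otherwise, λ > 0 and $K_{sx}=e^{-\rho(s,x)/\lambda}$. Products and quotients of vectors are entrywise, and † denotes the pseudoinverse.

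### C.1 Hessian of the RSWB objective

Fix T ⊆ D with |T| ≥ 2. For $a\in\mathbb R_{>0}^T$ and μ ∈ Δ_D, put

$$u_x=\sum_{s\in T}a_sK_{sx},\qquad p_x[s]=\frac{a_sK_{sx}}{u_x},\qquad J=\sum_{x\in D}\mu_x\big(\operatorname{diag}(p_x)-p_xp_x^\top\big).\tag{2}$$

We call such a matrix J a *transport Laplacian*. It has zero row sums and strictly negative off-diagonal entries, so it is positive definite on $\mathbf 1^\perp$. Define

$$\Psi_T(\xi)=\max_{\nu\in\Delta_T}\ \xi^\top\nu-W(\nu),\qquad \xi\in\mathbb R^T.$$

The next lemma collects standard facts (cf. Cuturi & Peyré, 2015; Anonymous, 2026, Lemma 12).

**Lemma 9 (Hessians).** At every positive ν ∈ Δ_T, the Hessian of W on $\mathbf 1^\perp$ is

$$H=\tau J_0^\dagger+\lambda\sum_r\beta_rJ_r^\dagger,$$

where J₀,…,J_B are transport Laplacians and J₀ = diag(ν) − νν^⊤. The maximizer ν(ξ) in Ψ_T is unique and positive. Moreover, Ψ_T is smooth, ∇Ψ_T(ξ) = ν(ξ), and ∇²Ψ_T(ξ) = H† evaluated at ν(ξ).

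*Proof.* Optimizing each column of π separately shows that the convex conjugate of 𝒲(·,μ) on Δ_T is

$$\Lambda(\xi)=\lambda\sum_x\mu_x\ln u_x+\text{const},\qquad a=e^{\xi/\lambda}.$$

Its gradient is $\sum_x\mu_xp_x>0$ and its Hessian is J/λ. For positive ν, the function Λ(ξ) − ξ^⊤ν is at least max ξ − ξ^⊤ν − O(1), so it is coercive on $\mathbf 1^\perp$. Hence ∇Λ is a diffeomorphism from $\mathbf 1^\perp$ onto the relative interior of Δ_T. It follows that 𝒲(·,μ) is smooth there with Hessian λJ†, and has no subgradient on the boundary.

The Hessian of −Ent maps h to h/ν modulo constants, so it equals J₀†. The matrix J₀ has the form (2) with μ a point mass at x and $a_s=\nu_s/K_{sx}$.

By the sum rule for subdifferentials, W has no subgradient on the boundary either. Thus ν(ξ) is positive, and the inverse function theorem gives the remaining claims. □

We will construct rankers from their transport plans. Suppose $\pi_{sx}=a_sK_{sx}b_x$ has total mass one, with a > 0 and b ≥ 0. Let ν and μ be its row and column sums. Then $\pi_{sx}=\mu_xp_x[s]$, so the Laplacian of the ranker μ at ν is

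$$J=\operatorname{diag}(\nu)-\pi\operatorname{diag}(\mu)^\dagger\pi^\top.\tag{3}$$

### C.2 Submodularity under strong hyperbolicity

**Lemma 10 (Weighted energy inequality).** Suppose λ ≥ ℓ(X). Fix distinct i, j ∈ T. Put Z = T∖{i,j}, and $\omega_x=K_{jx}/K_{ix}$ for x ∈ D. If J is a transport Laplacian and $f\in\mathbb R^T\setminus\{0\}$ satisfies $f_j=(Jf)_j=0$, then

$$\sum_{z\in Z}\omega_zf_z(Jf)_z>0.$$

*Proof.* Let x ∈ D and z ∈ Z. By (1), the three numbers

$$(K_{ix}K_{jz})^{-1/2},\qquad(K_{iz}K_{jx})^{-1/2},\qquad(K_{ij}K_{zx})^{-1/2}$$

satisfy all three triangle inequalities. Multiply them by $(K_{jx}K_{jz})^{1/2}$. The law of cosines then gives $t_{xz}\in[-1,1]$ with

$$\omega_x+\omega_z-\frac{K_{jx}K_{jz}}{K_{ij}K_{zx}}=2t_{xz}\sqrt{\omega_x\omega_z}.\tag{4}$$

In the notation of (2), define

$$m_x=\sum_{s\in T}p_x[s]f_s,\qquad n_x=\sum_{z\in Z}p_x[z]\,\omega_zf_z-c\,p_x[j],\qquad E_x=\sum_{z\in Z}p_x[z]\,\omega_zf_z^2,$$

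where the constant c, which does not depend on x, is

$$c=\frac1{a_j}\Big(a_if_i+\sum_{z\in Z}a_zf_z\frac{K_{jz}}{K_{ij}}\Big).$$

We have $(Jf)_s=\sum_x\mu_xp_x[s](f_s-m_x)$. The hypotheses at j therefore give $\sum_x\mu_xp_x[j]m_x=0$, and so

$$\sum_{z\in Z}\omega_zf_z(Jf)_z=\sum_x\mu_x(E_x-m_xn_x).\tag{5}$$

In $\omega_xm_x+n_x$, the two terms containing f_i cancel. By (4), what remains is

$$\omega_xm_x+n_x=2\sqrt{\omega_x}\sum_{z\in Z}p_x[z]\,t_{xz}\sqrt{\omega_z}\,f_z.$$

The inequality 4vw ≤ (v+w)² and Cauchy–Schwarz now give

$$m_xn_x\le\frac{(\omega_xm_x+n_x)^2}{4\omega_x}\le\Big(\sum_{z\in Z}p_x[z]\Big)E_x.$$

Hence (5) is at least $\sum_x\mu_x(p_x[i]+p_x[j])E_x$, which is positive unless f vanishes on Z. In that case $0=(Jf)_j=J_{ji}f_i$ forces f = 0, which was excluded. □

**Proposition 11 (Closure under sums).** Suppose λ ≥ ℓ(X). Let J₀,…,J_B be transport Laplacians on T, and let c₀,…,c_B ≥ 0 be not all zero. Then every off-diagonal entry of $M=(\sum_rc_rJ_r^\dagger)^\dagger$ is strictly negative.

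*Proof.* We first show that no such entry vanishes. Suppose $M_{ji}=0$ with i ≠ j, and put h = Me_i. Then h ≠ 0, h ⊥ **1** and h_j = 0.

Let $f^r$ be the solution of $J_rf^r=h$ with $f^r_j=0$. The vector $\sum_rc_rf^r$ equals $M^\dagger Me_i$ modulo constants and vanishes at j, so it equals e_i. Lemma 10 applies to every $f^r$ with the same weights ω. Therefore

$$0<\sum_rc_r\sum_{z\in Z}\omega_zf^r_zh_z=\sum_{z\in Z}\omega_zh_z\,e_i[z]=0,$$

a contradiction.

The admissible vectors (c₀,…,c_B) form a connected set on which M is continuous. At (1,0,…,0) we have $M_{ji}=(J_0)_{ji}<0$. Hence $M_{ji}<0$ throughout. □

*Proof of Theorem 4.* By Lemma 9 and Proposition 11, $\partial_i\partial_j\Psi_T<0$ for all distinct i, j ∈ T.

Let U be a proper subset of T, and let t → ∞. Since W is continuous and bounded, every limit point of $\nu(-t\mathbf 1_U)$ lies in $\Delta_{T\setminus U}$ and minimizes W there. Hence

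$$\nu(-t\mathbf 1_U)\to\nu^*(T\setminus U),\qquad\Psi_T(-t\mathbf 1_U)\to F(T\setminus U).$$

For part (1), take T = S+i+j. Integrating the mixed derivative over a square gives

$$\Psi_T(0)+\Psi_T(-te_i-te_j)\le\Psi_T(-te_i)+\Psi_T(-te_j).$$

Letting t → ∞ proves submodularity.

For part (2), take T = S+i. The coordinate $\nu(\xi)[j]=\partial_j\Psi_T(\xi)$ decreases in ξ_i. Thus ν(0)[j] ≤ ν(−te_i)[j], and we again let t → ∞.

Part (3) is the argument of Nemhauser et al. (1978). The function F is monotone because the simplices Δ_S are nested. With part (1), this gives $F_k^*-F(S_t)\le k\,(F(S_{t+1})-F(S_t))$ for 1 ≤ t < k. Iterating proves the bound. □

*Proof of Corollary 5.* A tree metric has ℓ(X) = 0, which settles case (1) for λ > 0. The case λ = 0 follows by a limit, because the transport regularizer changes F by at most λ(1 + 2 ln N).

Case (2) follows by rescaling the theorem of Nica and Špakula quoted in Appendix B.

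In case (3), each distance between distinct items is distributed as $\sqrt2\sigma\|g\|$ with g standard Gaussian. Gaussian concentration gives $\Pr(|\,\|g\|-\mathbb E\|g\|\,|>t)\le2e^{-t^2/2}$. By a union bound, with probability at least 1 − δ₀, all these distances lie within $w=2\sigma\sqrt{\ln(N^2/\delta_0)}$ of a common value. Every quadruple of distinct items then has gaps at most 2w ≤ λ ln 2. So (1) holds on the set of embeddings, and Theorem 4 applies. □

### C.3 A certificate of non-submodularity

In Appendices C.3–C.5, T = {i,j,y,z} consists of four distinct points of X, and all rankers are supported on T.

**Lemma 12 (From a Hessian to a corpus).** If $(H^\dagger)_{ij}>0$ at some positive ν ∈ Δ_T, then F is not submodular on some corpus consisting of copies of the points of T, with the same rankers.

*Proof.* Place the rankers' mass on one fixed copy of each point. Let S contain $m_s\ge1$ copies of s for each s ∈ T. By convexity and symmetry, some optimal solution divides each row of each plan equally among the copies. This division lowers the objective by $(\lambda+\tau)\sum_s\nu_s\ln m_s$. Hence

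$$F(S)=\Psi_T\big((\lambda+\tau)\ln m\big).\tag{6}$$

Take ξ = ∇W(ν), so that $\partial_i\partial_j\Psi_T>0$ near ξ. Set $m_s=\lceil ne^{\xi_s/(\lambda+\tau)}\rceil$, and let i′ and j′ be further copies of i and j. By (6),

$$F(S+i'+j')+F(S)-F(S+i')-F(S+j')$$

is the integral of $\partial_i\partial_j\Psi_T$ over a rectangle. The integrand is invariant under translation along **1**. After such a translation, the rectangle shrinks to ξ as n → ∞. The integral is therefore positive for large n. □

**Lemma 13 (Two-ranker certificate).** Let H_r be the Hessian of 𝒲(·,μ_r) − τ Ent at a common positive ν, for r = 1, 2. Let 0 < α < 1, and put

$$h=e_i-(1-\alpha)e_y-\alpha e_z,\qquad f^r=H_rh.$$

Suppose that

$$0<f^1_j-f^1_z<\alpha\,(f^1_y-f^1_z),\tag{7}$$

$$0<f^2_j-f^2_y<(1-\alpha)(f^2_z-f^2_y).\tag{8}$$

Then X is not (λ,τ)-submodular, already for two rankers.

*Proof.* The differences $f^r_y-f^r_z$ have opposite signs for r = 1, 2. So we can choose positive weights, summing to one, for which H = β₁H₁ + β₂H₂ and f = Hh satisfy f_y = f_z.

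Both vectors $f^r$ satisfy $f^r_j<\alpha f^r_y+(1-\alpha)f^r_z$, so f_j < f_y. Thus f = c₁e_i − c₂e_j modulo constants, with c₂ > 0. Also c₁ = h^⊤f = h^⊤Hh > 0. Finally,

$$0=h_j=(H^\dagger f)_j=c_1(H^\dagger)_{ij}-c_2(H^\dagger)_{jj}.$$

Since $(H^\dagger)_{jj}>0$, we get $(H^\dagger)_{ij}>0$, and Lemma 12 applies. □

Exchanging y and z exchanges g₁ with g₂, α with 1 − α, and (7) with (8). In each construction below, the second ranker is obtained from the first by this symmetry.

### C.4 Exact thresholds

Call a sequence of quadruples *diverging* if ρ(s,t) + ρ(t,u) − ρ(s,u) → ∞ for all distinct labels s, t, u. All six distances then tend to infinity.

**Lemma 14 (Diverging quadruples).** Suppose the gaps of a diverging sequence converge to finite limits g₁, g₂ with $e^{-g_1/\lambda}+e^{-g_2/\lambda}<1$. Then, for each τ ≥ 0, every sufficiently late quadruple admits two rankers satisfying Lemma 13.

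*Proof.* Put $Q=e^{-g_1/\lambda}$, and choose α with Q < α and $e^{-g_2/\lambda}<1-\alpha$.

*A limiting network.* Let L₁ be the Laplacian of the four-cycle with conductance 1 on yz, conductance ε on each of iy and jz, and conductance ε²Q² on ij. Solving L₁f = h with f_z = 0 gives

$$f_j=\frac{1+\varepsilon\alpha}{Q^{-2}+2\varepsilon+\varepsilon^2},\qquad f_y=\alpha-\varepsilon f_j.$$

As ε → 0, we have f_j → Q² and αf_y → α² > Q². So L₁†h satisfies (7) for small ε. Fix ε small enough that the symmetric network L₂ also satisfies (8).

*Realizing the network.* For η > 0, set

$$b_z=1,\qquad b_y=\frac{K_{yz}}\eta,\qquad b_i=\frac{\varepsilon K_{yz}}{K_{iy}},\qquad b_j=\frac{K_{jz}}{\eta\varepsilon},$$

and define

$$o_{sx}=\frac{K_{sx}b_x}{b_s},\qquad\pi_{sx}=\frac{o_{sx}}{4\sum_{x'}o_{sx'}}.$$

This plan has the form required for (3), and its row marginal ν is uniform. Let μ₁ be its column marginal.

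Fix η and move along the sequence. We have $o_{ss}=1$ and

$$o_{yz}=\eta,\qquad o_{yi}=o_{jz}=\eta\varepsilon,\qquad o_{ji}=\eta\varepsilon^2\frac{K_{ij}K_{yz}}{K_{iy}K_{jz}}\to\eta\varepsilon^2Q^2.$$

The four reversed entries tend to zero, because $o_{sx}o_{xs}=K_{sx}^2\to0$. The remaining entries are

$$o_{yj}=\frac{K_{yj}K_{jz}}{\varepsilon K_{yz}},\quad o_{jy}=\frac{\varepsilon K_{jy}K_{yz}}{K_{jz}},\quad o_{zi}=\frac{\varepsilon K_{yz}K_{zi}}{K_{yi}},\quad o_{iz}=\frac{K_{yi}K_{iz}}{\varepsilon K_{yz}}.$$

These tend to zero because the sequence is diverging.

For the limiting plan, (3) gives $-J_{st}=(o_{st}+o_{ts})/4+O(\eta^2)$ when s ≠ t. Thus 4J₁/η → L₁ if we take the limit along the sequence first and then let η → 0. The term τJ₀† stays fixed, so in the same iterated limit

$$\frac{\eta}{4\lambda}H_1\to L_1^\dagger.$$

The symmetric ranker has the same ν and gives L₂†. The strict inequalities (7) and (8) therefore hold for a small fixed η and all sufficiently late quadruples. □

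*Proof of Theorem 6.* (1) Sufficiency is Corollary 5(2). For necessity, take two perpendicular geodesics. Place i, j on one and y, z on the other, each at distance L from the crossing point. Then ρ(i,j) = ρ(y,z) = 2L. The other four distances equal a number d with cosh(d/R) = cosh²(L/R), so d = 2L − R ln 2 + o(1). As L → ∞, the quadruples diverge and both gaps tend to R ln 2. Lemma 14 applies when $2\cdot2^{-R/\lambda}<1$, that is, when λ < R.

(2) A quadruple on four different rays of X⁺ has the same gaps as its base points. A quadruple on at most three rays lies in a tree metric, since any three points embed in a tripod. Hence ℓ(X⁺) = ℓ(X), and Theorem 4 gives sufficiency. If λ < ℓ(X), lift a quadruple violating (1) to height L → ∞ and apply Lemma 14.

(3) For large L, there is a tetrahedron in ℝ³ with ρ(i,j) = ρ(y,z) = L + R ln 2 and with its other four edges of length L. Both gaps equal R ln 2, so its vertex set X has ℓ(X) = R. Apply Lemma 14 as L → ∞. □

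**Remark 15 (Ten items suffice in X⁺).** An item at distance t above the point s ∈ T on its ray has the cost row of s increased by t. By the log-sum inequality, (6) remains valid when such an item contributes $e^{-t/(\lambda+\tau)}$ to m_s. Four items therefore realize any ξ modulo **1**, and two more give arbitrarily small increments of ξ_i and ξ_j. Together with T, this gives a violation on ten items with |S| = 4.

### C.5 Lower bounds in an arbitrary metric space

*Proof of Theorem 7.* Put A = 1 + τ/λ and c = 3 + log₂A.

*Choosing the quadruple.* Some quadruple violates (1) at scale cλ. Hence there are v, w > 0 with v + w = 1, $e^{-g_1/\lambda}\le v^c$ and $e^{-g_2/\lambda}\le w^c$. We have (1−v³)(1−w³) = 3vw + (vw)³ and vw ≤ 1/4. Since c ≥ 3,

$$\sinh\frac{g_1}{2\lambda}\,\sinh\frac{g_2}{2\lambda}\ \ge\ \frac{(1-v^c)(1-w^c)}{4(vw)^{c/2}}\ \ge\ \frac34(vw)^{1-c/2}\ \ge\ \frac34\,2^{c-2}\ >\ A.$$

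We can therefore choose α ∈ (0,1) so that κ = (1−α)/α satisfies

$$\sinh^2\frac{g_1}{2\lambda}>A\kappa,\qquad\sinh^2\frac{g_2}{2\lambda}>\frac A\kappa.\tag{9}$$

*Choosing the ranker.* Let ν_i = ν_j = ε and ν_y = ν_z = 1/2 − ε. Take a plan of the form used in (3), with row marginal ν and with b supported on {i,z}. Row s sends a fraction θ_s of its mass to z, where

$$\ln\frac{\theta_s}{1-\theta_s}=\ln\frac{b_z}{b_i}+\frac{\rho(s,i)-\rho(s,z)}\lambda.$$

The triangle inequality gives θ_i ≤ θ_s ≤ θ_z for all s. The log-odds at j exceed those at y by 2g₁/λ. So we can choose b_z/b_i such that

$$\theta_i\le\theta_y=t,\qquad\theta_j=1-t,\qquad\theta_z=1-t',\qquad\text{where }0<t'\le t=\frac1{1+e^{g_1/\lambda}}<\frac12.$$

*Computing its Hessian.* Put

$$V=\sum_s\nu_s\theta_s(1-\theta_s),\qquad\bar\theta=\nu^\top\theta,\qquad\zeta=\nu\Big(\frac{\theta}{\bar\theta}-\frac{1-\theta}{1-\bar\theta}\Big).$$

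From (3) and h ⊥ **1**, we get J₁(h/ν) = h − (θ^⊤h)ζ and J₁θ = Vζ. Thus, modulo constants,

$$f:=H_1h/\lambda=A\,h/\nu-G\theta,\qquad G=-\theta^\top h/V.$$

*Verifying (7).* The entries f_j, f_y, f_z converge as ε → 0, so it suffices to verify (7) in this limit. Put d = 1 − t − t′ ≥ 1 − 2t. Since θ_i ≤ t, we have G ≥ αd/V > 0. Also 2V = t(1−t) + t′(1−t′), which gives 2V + d(t−t′) = 2t(1−t). Using A ≥ 1, we obtain

$$0<\frac{f_j-f_z}G=\frac{2A\alpha}G+t-t'\le\frac{A\,(2V+d(t-t'))}d\le\frac{2At(1-t)}{1-2t}=:\Gamma.$$

In particular, 2Aα/G ≤ Γ. By (9),

$$\frac{1-2t}\Gamma=\frac2A\sinh^2\frac{g_1}{2\lambda}>2\kappa.$$

Consequently,

$$\frac{f_y-f_j}G=1-2t-\kappa\,\frac{2A\alpha}G>\kappa\Gamma\ge\kappa\,\frac{f_j-f_z}G.$$

Since 1 + κ = 1/α, this is (7). The symmetric ranker, supported on {i,y}, satisfies (8) by the second half of (9). Lemma 13 completes the proof. □

### C.6 The unregularized case

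*Proof of Proposition 8.* Tree metrics are covered by Corollary 5(1). In any other metric space, take a quadruple with g₁, g₂ > 0 as the corpus.

Write [st] for the uniform distribution on {s,t}. Give weight (1−ε)/4 to each of [iy], [jz], [iz], [jy], and weight ε to [ij]. Let Φ(ν) be the sum of the transport distances from ν to the first four rankers. The triangle inequality gives

$$\Phi(\nu)\ge\mathcal W([iy],[jz])+\mathcal W([iz],[jy]),$$

with equality at ν = [yz] and at ν = [ij].

Suppose ν attains equality. Since g₂ > 0, the unique optimal plan from [iy] to [jz] sends i to z and y to j. Gluing optimal plans through ν must give this plan, with each intermediate point metrically between its endpoints. If y were between i and z, then

$$\rho(i,z)+\rho(y,j)=\rho(i,y)+\rho(y,j)+\rho(y,z)\ge\rho(i,j)+\rho(y,z),$$

contradicting g₂ > 0. The same calculation shows that j is not between i and z, and that neither i nor z is between y and j. Hence ν_i + ν_z = ν_j + ν_y = 1/2. Likewise, g₁ > 0 gives ν_i + ν_y = 1/2. It follows that ν_i = ν_j and ν_y = ν_z.

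Let S = {y,z}. We have shown that [yz] is the unique minimizer of Φ on each of $\Delta_{S+i}$ and $\Delta_{S+j}$. Since Φ is convex and piecewise linear, it grows at least linearly away from [yz] on these faces. The fifth transport cost is Lipschitz, so for small ε > 0 the distribution [yz] still minimizes W on both faces. Thus F(S) = F(S+i) = F(S+j).

On the full support, [ij] has the same value of Φ as [yz] and a strictly smaller fifth cost. Hence F(S+i+j) > F(S). □
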